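# An Exact Threshold of 2r Samples per Vector for Off-the-Grid Recovery with Multiple Measurement Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atomic norm minimization recovers an ensemble of spectrally sparse signals from a few entries of each, and it lets every signal be observed on its own set of entries. We determine how many entries per signal it needs when this freedom is used. Consider $L$ signals of length $n$ that share $r$ generic frequencies, each observed on an independent random set of $m$ entries. Let $n\to\infty$ with $r,m$ fixed and $r^2\log n\lesssim L\le n$. Provided $m$ exceeds an absolute constant, the probability of exact recovery tends to one if $m\ge2r$ and to zero if $m\le2r-1$. The coefficients are deterministic and need only be spread over the ensemble, so the sources may be fully coherent. Three further converses are proved. No signal-independent choice of patterns makes $2r-1$ samples reliable. The number of signals must grow at least like $\log n$. With one random pattern shared by all signals, the success probability at $m=2r$ is asymptotically at most $r4^{1-r}$.

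## I. Introduction

Array processing and modal analysis both produce ensembles of signals built from the same $r$ complex sinusoids. Atomic norm minimization estimates such frequencies without a grid, from consecutive samples [1] or from random ones [2]. Li and Chi [3] and Yang and Xie [4] extended it to multiple measurement vectors (MMV).

The formulation in [3] allows the observation pattern to change from one vector to the next. Its guarantee does not profit from this. It builds a separate dual polynomial for each vector, and asks for order $\max\{\log^2n,\ r\log r\log n\}$ samples of each. Yet different patterns produce different sidelobes, and the MMV optimality condition constrains only their total energy. It is therefore natural to ask how small each pattern can be when the patterns are independent. We show that the answer is an integer that does not depend on $n$.

### A. Contributions and Relation to Prior Work

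Theorem 1 shows that, for almost every set of frequencies, the success probability jumps from $0$ to $1$ between $2r-1$ and $2r$ samples per vector, once $r$ exceeds an absolute constant. Theorems 2–4 show that a different design cannot save a sample, that logarithmically many vectors are necessary, and that a shared random pattern is strictly worse.

The closest guarantee is that of Yang, Tang, Eldar and Xie [5]. For a shared random pattern and independent isotropic sources, they obtain failure probability $\delta$ from

$$
m\ge C\max\Big\{\log^2\frac n\delta,\ r\log\frac r\delta\Big(1+\frac1L\log\frac n\delta\Big)\Big\}
$$

samples per vector. Li, Yang, Tang and Wakin [6] need $Cr\log n$ measurements when each vector has its own Gaussian sensing matrix. Both bounds diverge with $n$, however large $L$ is. Simulations in [6, Sec. 3.2.3] suggest that different patterns outperform a shared one, and a proof is left open there. Theorems 1 and 4 give one in our regime. The bounds in [3]–[6] are non-asymptotic and cover all separated frequencies, whereas Theorem 1 concerns fixed generic frequencies as $n\to\infty$.

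For finite dictionaries, a factor of two is known to arise in block-sparse recovery with Gaussian matrices, in the limit of long blocks and proportional dimensions [7], [8]. Those limits do not resolve single samples or apply to Fourier sampling. Joint sparsity with different sensing matrices is studied in [9], [10]. In particular, [9] shows that $r+1$ Gaussian measurements per signal suffice for other decoders. Our threshold describes the convex program and is not an information-theoretic limit.

We start from the classical least-squares certificate [11], [12] and impose zero slopes at the true frequencies, in the spirit of [1]. The Jensen argument in our converse is standard; see [13]. The main new steps are two estimates for the pseudoinverse of a random phase matrix, Propositions 2 and 3. Negative moments of scalar sums of random phases are studied in [14].

### B. Organization and Notation

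Section II gives the model, Section III the threshold, and Section IV the further converses. Section V concludes, and the proofs are in the Appendix.

We write $e(x)=e^{j2\pi x}$, $\mathbf e_k$ for the standard basis, $V^\dagger$ for the pseudoinverse and $\sigma(V)$ for the smallest singular value. Unmarked norms are Euclidean or spectral. The letters $C,c$ denote positive absolute constants that may change between lines. The symbols $O$, $o$ and $o_P$ (in probability) refer to $n\to\infty$, with $m$, $r$ and the frequencies fixed.

## II. Signal Model and Dual Certificates

### A. The MMV Model

Let $r\ge2$, $a(f)=[e(tf)]_{t=0}^{n-1}$, and

$$
X^\star=\sum_{k=1}^r c_k\,a(f_k)b_k^*\in\mathbb C^{n\times L},\qquad c_k>0,\quad\|b_k\|=1, \tag{1}
$$

with distinct $f_k\in[0,1)$. The spread of the coefficients is measured by

$$
\mu=\max_{k,l}|b_{k,l}|^2\ge 1/L .
$$

The atomic norm $\|X\|_{\mathcal A}$ is the least value of $\sum_k c_k$ over all decompositions of $X$ of the form (1), with any number of terms. Column $l$ is observed on $\Omega_l\subset\{0,\dots,n-1\}$, and the program of [3] is

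$$
\min_X\|X\|_{\mathcal A}\quad\text{s.t.}\quad X_{t,l}=X^\star_{t,l}\quad(t\in\Omega_l,\ 1\le l\le L). \tag{2}
$$

We say that (2) *succeeds* if $X^\star$ is its unique minimizer and (1) is the unique decomposition attaining $\|X^\star\|_{\mathcal A}$. For fixed frequencies and large $n$, the second requirement is automatic [4, Thm. 4]. Adding observations preserves success.

*Independent sampling* means that $\Omega_1,\dots,\Omega_L$ are independent uniformly random sets of size $m$. We call $\mathbf f=(f_1,\dots,f_r)$ *generic* if the points $t\mathbf f\bmod 1$, $0\le t<n$, have box discrepancy $O(n^{-1+\eta})$ for every $\eta>0$. Almost every $\mathbf f$ is generic [15]. Genericity implies that $\alpha\cdot\mathbf f\notin\mathbb Z$ for every nonzero $\alpha\in\mathbb Z^r$.

### B. Optimality Conditions

Let $a_l(f)$ be the restriction of $a(f)$ to $\Omega_l$, and put

$$
V_l=[a_l(f_1),\dots,a_l(f_r)],\qquad s_l=[b_{1,l},\dots,b_{r,l}].
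$$

Row vectors $w_l$ define a dual polynomial $Q(f)\in\mathbb C^L$ by $Q_l(f)=w_la_l(f)$. We call $Q$ a *certificate* if

$$
w_lV_l=s_l\ \text{ for all } l,\qquad \|Q(f)\|\le1\ \text{ for all } f. \tag{3}
$$

The next proposition is standard duality; compare [3, Prop. 1]. Its proof is in Appendix A.

**Proposition 1.** *If (2) succeeds, then a certificate exists, and*

$$
\sum_l s_l(V_l^*V_l+\rho I)^{-1}s_l^*\le1\qquad\text{for all }\rho>0. \tag{4}
$$

*Conversely, (2) succeeds if every $V_l$ has rank $r$ and some certificate satisfies $\|Q(f)\|<1$ for $f\notin\{f_1,\dots,f_r\}$.*

## III. The Threshold for Independent Patterns

### A. Exact Recovery

The following is our main result. It is proved in Appendix D.

**Theorem 1.** *There are absolute constants $m_0,\kappa_0>0$ with the following property. Fix $r\ge2$, $m$ and a generic $\mathbf f$. Use independent sampling and let $n\to\infty$, where $L$ and the deterministic coefficients $c_k,b_k$ may depend on $n$.*

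*(a) If $m\ge\max\{2r,m_0\}$, $L\le n$ and $\mu\le\kappa_0/(r^2\log n)$, then the probability that (2) succeeds tends to $1$.*

*(b) If $m\le2r-1$ and $\mu\to0$, then it tends to $0$.*

For sources of constant modulus, $\mu=1/L$, so order $r^2\log n$ vectors suffice. No assumption is made on signs, dynamic range or correlation. The columns of $X^\star$ may even be identical.

**Remark 1.** Genericity cannot be replaced by separation. Suppose $f_2-f_1=1/2$. If $\Omega_l$ contains only even times, (3) forces $b_{1,l}=b_{2,l}$. If it contains only odd times, (3) forces $b_{1,l}=-b_{2,l}$. Each column with $b_{1,l}\ne0$ thus causes failure with probability at least $2^{-m}-o(1)$. There are at least $1/\mu$ such columns, so no fixed $m$ works.

### B. Floor and Peaks of the Dual Polynomial

As $n\to\infty$, each $V_l$ converges in law to an $m\times r$ matrix $U$ with independent entries uniform on the unit circle. Let $u_i$ be its rows. For $\alpha\in\mathbb Z^r$, write $u_i^\alpha=\prod_kU_{ik}^{\alpha_k}$ and $h_\alpha=[u_1^\alpha,\dots,u_m^\alpha]^T$. Define

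$$
\beta=\mathbb E\|U^\dagger\|_F^2,\qquad \gamma_\alpha=\mathbb E\|U^\dagger h_\alpha\|^2-\beta .
$$

Let $D_n(x)=\frac1n\sum_{t=0}^{n-1}e(tx)$ and $F_n=|D_n|^2$. We will show that the choice $w_l=s_lV_l^\dagger$ makes $\|Q(f)\|^2$ uniformly close to

$$
\Psi(f)=\beta+\sum_{\alpha\in\mathcal S}\gamma_\alpha F_n(f-\alpha\cdot\mathbf f) \tag{5}
$$

for a finite set $\mathcal S$. The sidelobes thus merge into a floor of height $\beta$. Since $\gamma_{\mathbf e_k}=1-\beta$, there is a peak of height one at each $f_k$. The other terms sit at intermodulation frequencies such as $f_1+f_2-f_3$, and averaging over vectors does not remove them.

The next two propositions control the floor and these extra peaks. They are proved in Appendices B and C.

**Proposition 2.** *If $m=2r-1$, then $\beta\in(1,\infty]$. If $m\ge2r$, then*

$$
\beta\le\frac{r(m-2)}{m(m-r-1)}\Big(1-\frac{(r-1)(m-r+1)}{m^3}\Big)\le1-\frac1{6m}. \tag{6}
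$$

*Moreover, $\mathbb E\|U^\dagger\|_F^q<\infty$ for $0<q<m-r+1$, and $\mathbb E\|U^\dagger\|_F^4\le6$ if $m\ge\max\{2r,8\}$.*

**Proposition 3.** *If $m\ge\max\{2r,8\}$, then $|\gamma_\alpha|\le Cm^{-3/2}$ for every $\alpha\in\mathbb Z^r\setminus\{\mathbf e_1,\dots,\mathbf e_r\}$.*

The floor therefore crosses one between $2r-1$ and $2r$ for every $r$. The margin guaranteed by (6) is only of order $1/m$, but for large $m$ all intermodulation peaks fit inside it.

## IV. Limits of Other Sampling Strategies

### A. Designed Patterns

Structured patterns, such as sparse rulers or co-prime arrays, cannot lower the threshold. The following bound holds for every $L$ and is proved in Appendix E.

**Theorem 2.** *Let $n\ge2r-1$, and let $\Omega_1,\dots,\Omega_L$ be any fixed sets of size at most $2r-1$. Let the $f_k$ be uniform on $[0,1)$, and let $b_k=\omega_kb_k^0$, where the $b_k^0$ are fixed unit vectors and the $\omega_k$ are uniform phases. Assume all $f_k,\omega_k$ are independent. Then (2) fails with probability at least $1/(16r^3)$.*

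By conditioning, this also covers random patterns that are independent of the signal. Theorem 1(a) applies to the same signal model by dominated convergence. Hence, when $2r\ge m_0$, the smallest pattern size that permits a vanishing failure probability is exactly $2r$.

### B. Fewer Vectors

The factor $\log n$ in Theorem 1(a) is necessary. The proof is in Appendix F.

**Theorem 3.** *Fix $r\ge2$, $m$ and a generic $\mathbf f$, and use independent sampling. There is $\kappa(m)>0$ such that, if $\mu\to0$ and $L\le\kappa(m)\log n$, the probability that (2) succeeds tends to $0$.*

### C. A Shared Pattern

No number of vectors compensates for reusing one random pattern. The proof is in Appendix G.

**Theorem 4.** *Fix $r\ge2$, $m$ and a generic $\mathbf f$. Let all columns share one uniformly random pattern of size $m$. For any $L=L(n)$ and any deterministic coefficients,*

$$
\limsup_{n\to\infty}\mathbb P\{(2)\text{ succeeds}\}\le2^{1-m}\sum_{i=2r-2}^{m-1}\binom{m-1}{i}. \tag{7}
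$$

*This bound equals $r4^{1-r}$ at $m=2r$, and it is at most $1/2$ for $m\le4r-4$.*

## V. Conclusion and Open Problems

With an independent pattern for each vector, atomic norm minimization needs exactly two samples per frequency per vector, once the number of frequencies exceeds an absolute constant. The logarithmic dependence on the signal length moves entirely into the number of vectors.

We have not computed $m_0$, and the finitely many pairs with $2r\le m<m_0$ remain undecided. We have also not quantified how large $n$ must be in terms of $r$. Whether the condition $L\le n$ can be removed, and how noise affects recovery at the threshold, are left open.

## Appendix

### A. Proof of Proposition 1

Let $Y$ be a matrix supported on the observed entries, with $w_l^*$ in column $l$. Then $Q(f)=Y^*a(f)$, and the dual norm of $Y$ is $\sup_f\|Q(f)\|$.

If (2) succeeds, some such $Y$ is a subgradient of the atomic norm at $X^\star$. Thus $\sup_f\|Q(f)\|\le1$ and $\sum_kc_k\operatorname{Re}b_k^*Q(f_k)=\sum_kc_k$. This forces $Q(f_k)=b_k$, which gives (3). Since $V_l(V_l^*V_l+\rho I)^{-1}V_l^*\preceq I$, the left side of (4) is at most

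$$
\sum_l\|w_l\|^2=\int_0^1\|Q(f)\|^2df\le1 .
$$

Conversely, given a certificate, every feasible $X=\sum_i\hat c_ia(\hat f_i)\hat b_i^*$ satisfies

$$
\sum_kc_k=\operatorname{Re}\operatorname{Tr}(Y^*X)=\sum_i\hat c_i\operatorname{Re}\hat b_i^*Q(\hat f_i)\le\sum_i\hat c_i .
$$

If the certificate is strict, equality forces each $(\hat f_i,\hat b_i)$ to be one of the pairs $(f_k,b_k)$. The rank condition then determines the coefficients. ∎

### B. Proof of Proposition 2

Put $d=m-r+1$. Almost surely $U$ has rank $r$, and $\|U^\dagger\|_F^2=\sum_k1/\xi_k$, where $\xi_k$ is the squared distance from column $k$ to the span of the others. Condition on the other columns. Then $\xi=\xi_k=v^*Pv$, where $P$ is a fixed orthogonal projection of rank $d$ and $v_i=e^{j\theta_i}$ with independent uniform angles. We have $\mathbb E\xi=d$ and $\xi\le m$.

The function $\xi$ is not constant, because it vanishes when $v$ equals another column. Jensen's inequality gives $\beta>r/d$, which settles $m=2r-1$.

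For the upper bounds, let $y_i=\operatorname{Re}(\bar v_i(Pv)_i)$, so that $\sum_iy_i=\xi$. Differentiation in the angles gives $\partial_i\xi=2\operatorname{Im}(\bar v_i(Pv)_i)$, and

$$
\sum_i\partial_i^2\xi=2(d-\xi),\qquad \sum_i(\partial_i\xi)^2=4\Big(\xi-\sum_iy_i^2\Big).
$$

Integration by parts on the torus therefore yields, for $p,\rho>0$,

$$
\mathbb E\frac{d-\xi}{(\xi+\rho)^p}=2p\,\mathbb E\frac{\xi-\sum_iy_i^2}{(\xi+\rho)^{p+1}}. \tag{8}
$$

In particular, $(d-2p)\mathbb E(\xi+\rho)^{-p}\le\mathbb E(\xi+\rho)^{1-p}$. Iterating and letting $\rho\downarrow0$ bounds $\mathbb E\xi^{-p}$, uniformly in $P$, for all $0<p<d/2$. If $m\ge\max\{2r,8\}$, then $d\ge5$ and $r\le d-1$, so

$$
\mathbb E\|U^\dagger\|_F^4\le\frac{r^2}{(d-2)(d-4)}\le6 .
$$

This proves the moment claims.

Now let $m\ge2r$, so that $d\ge3$ and $\mathbb E\xi^{-1}<\infty$. Put $\Lambda=\sum_iy_i^2-\xi^2/m$, which is nonnegative by Cauchy–Schwarz. Taking $p=1$ in (8) and using dominated convergence gives

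$$
(d-2)\,\mathbb E\frac1\xi=1-\frac2m-2\,\mathbb E\frac{\Lambda}{\xi^2}\le1-\frac2m-\frac{2\,\mathbb E\Lambda}{m^2}.
$$

Let $s=\sum_iP_{ii}^2\ge d^2/m$. Since $\sum_{i\ne i'}|P_{ii'}|^2=d-s$, we have $\mathbb E\sum_iy_i^2=(d+s)/2$ and $\mathbb E\xi^2=d^2+d-s$. Hence

$$
\mathbb E\Lambda=\frac{d+s}2-\frac{d^2+d-s}m\ge\frac{d(m-d)(m-2)}{2m^2}.
$$

Substitution gives the first inequality in (6). At $m=2r$, its prefactor equals one and $(r^2-1)/m^3\ge3/(16m)$. For $m\ge2r+1$, the prefactor is at most $1-2/m$. The second inequality follows. ∎

### C. Proof of Proposition 3

Let $M=u_1(U^*U)^{-2}u_2^*$. Exchangeability of the rows gives

$$
\gamma_\alpha=m(m-1)\,\mathbb E[u_1^{-\alpha}Mu_2^\alpha].
$$

Multiplying $u_1$ by a phase multiplies $M$ by that phase. So $\gamma_\alpha=0$ unless $\sum_k\alpha_k=1$, which we now assume. Let $\mathcal O$ be the orbit of $\alpha$ under permutations of the coordinates. The entries of $\alpha$ are not all equal, so $|\mathcal O|\ge r$.

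**Conditioning on the other rows.** We use a bound of Feldheim and Sodin [16, Cor. V.2.1]. For an $N\times N'$ matrix of independent uniform phases with $N'<N$, the squared smallest singular value is at most $(\sqrt N-\sqrt{N'})^2-\eta N$ with probability at most

$$
C\big(1-\sqrt{N'/N}\big)^{-1}\exp(-cN'\eta^{3/2}).
$$

Take $N=m-2$, $N'=\lfloor m/2\rfloor$ and $\eta=1/50$, and keep $r$ columns. For $H=\sum_{i\ge3}u_i^*u_i$ and $\mathcal E=\{\lambda_{\min}(H)>m/100\}$, we obtain

$$
\mathbb P\{\sigma(U)^2\le m/100\}\le\mathbb P(\mathcal E^c)\le Ce^{-cm}. \tag{9}
$$

Since $|M|\le\|U^\dagger\|_F^2$, Proposition 2 and Cauchy–Schwarz show that $\mathcal E^c$ contributes at most $Cm^2e^{-cm}$ to $|\gamma_\alpha|$.

On $\mathcal E$, define $2\times2$ matrices by $A_{ii'}=u_iH^{-1}u_{i'}^*$ and $B_{ii'}=u_iH^{-2}u_{i'}^*$, and put $p_i=1+A_{ii}$. By the Woodbury identity, $M$ is the $(1,2)$ entry of $(I+A)^{-1}B(I+A)^{-1}$:

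$$
M=\frac{p_1p_2B_{12}-A_{12}(p_2B_{11}+p_1B_{22})+A_{12}^2B_{21}}{(p_1p_2-|A_{12}|^2)^2}. \tag{10}
$$

Here $\|A\|\le C$, $\|B\|\le C/m$, and $p_1p_2-|A_{12}|^2=\det(I+A)\in[1,C]$. Thus $M=M_1+M_2$, where

$$
M_1=\frac{B_{12}}{p_1p_2}-\frac{A_{12}B_{11}}{p_1^2p_2}-\frac{A_{12}B_{22}}{p_1p_2^2},\qquad
|M_2|\le C|A_{12}|^2\Big(|B_{12}|+\frac{|A_{12}|}m\Big).
$$

Write $\widehat M_i(\alpha)=\mathbb E[1_{\mathcal E}u_1^{-\alpha}M_iu_2^\alpha]$. Both coefficients are constant on $\mathcal O$, because $\mathcal E$, $M_1$ and $M_2$ are invariant under column permutations.

**The remainder $M_2$.** Given $H$ and $u_2$, Khintchine's inequality bounds the $L^6$ norms of $A_{12}$ and $B_{12}$ by $C\sqrt r/m$ and $C\sqrt r/m^2$. Bessel's and Hölder's inequalities give

$$
|\mathcal O|\,|\widehat M_2(\alpha)|^2\le\mathbb E[1_{\mathcal E}|M_2|^2]\le Cr^3/m^8 .
$$

**The term $M_1$.** Fix $H$ in $\mathcal E$. Up to sign, each term of $M_1$ has the form $g_1(u_1)g_2(u_2)\,u_1Gu_2^*$, where $G$ is $H^{-2}$ or $H^{-1}/m$, so that $\|G\|\le C/m^2$. Each $g_i$ is one of

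$$
\frac1{1+uH^{-1}u^*},\qquad\frac{m\,uH^{-2}u^*}{(1+uH^{-1}u^*)^2}.
$$

These are $C$-Lipschitz functions of two bounded quadratic forms $uSu^*$ with $\|S\|\le C/m$. Since $\operatorname{Var}(uSu^*)\le\|S\|_F^2$, we have $\operatorname{Var}g_i\le Cr/m^2$.

The conditional coefficient of such a term is $x_1(\alpha)Gx_2(\alpha)^*$, where $x_i(\alpha)=[\hat g_i(\alpha-\mathbf e_k)]_{k=1}^r$ is a row of Fourier coefficients of $g_i$. No $\mathbf e_k$ lies in $\mathcal O$, so Parseval's identity gives $\sum_{\alpha\in\mathcal O}\|x_i(\alpha)\|^2\le r\operatorname{Var}g_i$. Summing over $\mathcal O$ with Cauchy–Schwarz and averaging over $H$, we get

$$
|\mathcal O|\,|\widehat M_1(\alpha)|\le Cr^2/m^4 .
$$

Together these estimates give

$$
|\gamma_\alpha|\le\frac C{m^2}\Big(\frac{r^{3/2}}{|\mathcal O|^{1/2}}+\frac{r^2}{|\mathcal O|}\Big)+Cm^2e^{-cm}.
$$

This is at most $Cm^{-3/2}$ if $r\le\sqrt m$ or $|\mathcal O|\ge\binom r2$.

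**Small orbits.** Suppose $r>\sqrt m$ and $|\mathcal O|<\binom r2$. Then $r-1$ entries of $\alpha$ are equal. Their common value is nonzero, since otherwise $\alpha$ would be some $\mathbf e_k$. Thus $u_1^\alpha$ is orthogonal to every polynomial in $u_1,\bar u_1$ of degree below $r-1$.

On $[1,C]$, the Taylor polynomial of $x^{-2}$ of degree $q$ about the midpoint has error at most $Ce^{-cq}$. Substitute it in (10). For fixed $u_2$ and $H$ in $\mathcal E$, this approximates $M$ within $Ce^{-cq}$ by a polynomial in $u_1,\bar u_1$ of degree at most $2q+3$. Taking $q=\lfloor(r-5)/2\rfloor$ gives

$$
|\mathbb E[1_{\mathcal E}u_1^{-\alpha}Mu_2^\alpha]|\le Ce^{-cr},
$$

and this bound is trivial for $r\le4$. Hence $|\gamma_\alpha|\le Cm^2e^{-c\sqrt m}\le Cm^{-3/2}$. ∎

### D. Proof of Theorem 1

List $\Omega_l$ in random order as $t_1,\dots,t_m$, and put $T_l=\operatorname{diag}(t_i/n)$. This list consists of independent uniform times conditioned to be distinct, an event of probability $1-O(1/n)$. The points $t\mathbf f$ equidistribute along every range $xn\le t<yn$. So $(V_l,T_l)$ converges in law to $(U,T)$, where $T$ is independent of $U$ and has independent diagonal entries uniform on $[0,1]$.

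In both parts $\mu\to0$. We use two facts repeatedly.

*Averaging.* Suppose that the scalars $\phi_l$ are i.i.d. for each $n$, have second moments bounded in $n$, and converge in law to $\phi$. Then

$$
\sum_lb_{k',l}\bar b_{k,l}\,\phi_l=b_k^*b_{k'}\,\mathbb E\phi+o_P(1), \tag{11}
$$

because the variance of the sum is $O(\mu)$.

*Phase symmetry.* If $\Phi(UD)=D^*\Phi(U)D$ for all diagonal unitary $D$, then $\mathbb E\Phi(U)$ is diagonal. Since $\|b_k\|=1$, it follows that

$$
\sum_ls_l\,\mathbb E\Phi(U)\,s_l^*=\mathbb E\operatorname{Tr}\Phi(U). \tag{12}
$$

**Part (b).** By monotonicity, assume $m=2r-1$. Proposition 2 and monotone convergence give $\rho>0$ with $\mathbb E\operatorname{Tr}(U^*U+\rho I)^{-1}>1$. By (11) and (12), the left side of (4) converges to this number in probability. So (4) fails with probability tending to one.

**Part (a).** By monotonicity, assume $m=\max\{2r,m_0\}\le m_0r$. Put $\epsilon=\epsilon_0/m$. We choose the absolute constant $\epsilon_0\le1$ small, then $m_0\ge8$ large, then $\kappa_0$ small. The constants $C,c$ below do not depend on these choices. Inequalities between random quantities are asserted with probability tending to one.

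*Step 1: Small singular values.* Divide $[0,1)^r$ into cubes of side $1/N$, where $N=\lceil n^{1/(r+1/4)}\rceil$. By genericity, each cube contains $(1+o(1))nN^{-r}$ of the points $t\mathbf f$, uniformly over cubes. Replace each $t_i\mathbf f$ by an independent uniform point of its cube. This turns $V_l$ into a matrix $\tilde V_l$ with $\|\tilde V_l-V_l\|\le\delta:=2\pi m/N$. For large $n$, its law has density at most $2$ with respect to that of $U$.

Write $\sigma_l=\sigma(V_l)$. Proposition 2, with exponents $r+1/2$ and $4$, gives

$$
\begin{aligned}
\mathbb P\{\sigma_l\le\delta\}&\le2\,\mathbb P\{\sigma(U)\le2\delta\}=O(\delta^{r+1/2})=o(1/n),\\
\mathbb E[\sigma_l^{-4}1_{\{\sigma_l>\delta\}}]&\le32\,\mathbb E\sigma(U)^{-4}\le C .
\end{aligned} \tag{13}
$$

As $L\le n$, all $\sigma_l$ exceed $\delta$. In particular, all $V_l$ have rank $r$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ below $m/200$ and $1$ above $m/100$. Put $W(V)=\chi(V^*V)V^\dagger$. This is the smooth function $\chi(x)/x$ applied to $V^*V$, multiplied by $V^*$, so it is smooth in $V$. It satisfies $\|W\|^2\le200/m$ and $W(VD)=D^*W(V)$. Define

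$$
Q^0_l(f)=s_lV_l^\dagger a_l(f),\qquad Q^1_l(f)=s_lW(V_l)a_l(f).
$$

Let $Z_l=\sigma_l^{-2}1_{\{\delta^2<\sigma_l^2\le m/100\}}$. By (9), (13), Cauchy–Schwarz and convergence in law, $\mathbb EZ_l^2\le C$ and $\limsup_n\mathbb EZ_l\le Ce^{-cm}$. For large $m_0$, Chebyshev's inequality gives

$$
\sup_f\|Q^0(f)-Q^1(f)\|^2\le m\sum_l\|s_l\|^2Z_l\le Cm^2e^{-cm}+o_P(1)\le\epsilon^2. \tag{14}
$$

Similarly, $\mathbb E\|U^\dagger-W(U)\|^2\le Ce^{-cm}$. Define $\beta',\gamma'_\alpha$ like $\beta,\gamma_\alpha$, with $W(U)$ in place of $U^\dagger$. For large $m_0$,

$$
|\beta'-\beta|+\sup_\alpha|\gamma'_\alpha-\gamma_\alpha|\le\epsilon. \tag{15}
$$

*Step 2: The mean.* With $\Phi_{ii'}=W\mathbf e_i\mathbf e_{i'}^TW^*$, we have

$$
|Q_l^1(f)|^2=\sum_{i,i'}s_l\Phi_{ii'}(V_l)s_l^*\,e((t_i-t_{i'})f).
$$

Treating the times as independent changes $\mathbb E\|Q^1(f)\|^2$ by $O(1/n)$. Each $\Phi_{ii'}$ is smooth, so it has an absolutely convergent Fourier series in the monomials $\prod_pu_p^{\Gamma_p}$, $\Gamma_p\in\mathbb Z^r$. In expectation, such a monomial contributes the factor

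$$
\prod_{p=1}^mD_n\big(\Gamma_p\cdot\mathbf f+(1_{p=i}-1_{p=i'})f\big).
$$

We have $|D_n|\le1$, and $D_n=O(1/n)$ at any fixed distance from the integers. By genericity, this factor tends to zero uniformly in $f$, except in two cases:

- If $i=i'$ and all $\Gamma_p$ vanish, it equals $1$.
- If $i\ne i'$, $\Gamma_{i'}=-\Gamma_i=\alpha$ and the other $\Gamma_p$ vanish, it equals $F_n(f-\alpha\cdot\mathbf f)$.

Summed over $i,i'$, the corresponding coefficients are $\mathbb E[WW^*]$ and $\mathbb E[W(h_\alpha h_\alpha^*-I)W^*]$, with $W=W(U)$. Dominated convergence and (12) give, uniformly in $f$,

$$
\mathbb E\|Q^1(f)\|^2=\beta'+\sum_\alpha\gamma'_\alpha F_n(f-\alpha\cdot\mathbf f)+o(1),\qquad\sum_\alpha|\gamma'_\alpha|<\infty .
$$

Choose a finite $\mathcal S$, containing every $\mathbf e_k$, with $\sum_{\alpha\notin\mathcal S}|\gamma'_\alpha|\le\epsilon$. The points $\alpha\cdot\mathbf f$, $\alpha\in\mathcal S$, are distinct modulo one. Hence at every $f$, all but at most one of the kernels $F_n(f-\alpha\cdot\mathbf f)$, $\alpha\in\mathcal S$, are $O(n^{-2})$. With $\Psi$ as in (5), inequality (15) yields, for large $n$,

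$$
\sup_f\big|\mathbb E\|Q^1(f)\|^2-\Psi(f)\big|\le C\epsilon. \tag{16}
$$

For large $m_0$, Propositions 2 and 3 give

$$
|\gamma_\alpha|\le(1-\beta)/2\qquad(\alpha\notin\{\mathbf e_1,\dots,\mathbf e_r\}). \tag{17}
$$

In particular, $\Psi\le1+o(1)$.

*Step 3: Concentration.* Fix $f$ and put $\theta=W(V_l)a_l(f)$. Its law does not depend on $l$, and $\|\theta\|^2\le200$. So $|Q_l^1(f)|^2\le200r\mu$.

To bound the variance, add one independent uniform integer $t_0\in[0,\sqrt n]$ to all $m$ times. This changes their law by $o(1)$ in total variation, and it multiplies $\theta_k$ by $e(t_0(f-f_k))$. Averaging over $t_0$ and using genericity gives, uniformly in $f$,

$$
\mathbb E|s_l\theta|^4\le2\,\mathbb E\Big(\sum_k|b_{k,l}\theta_k|^2\Big)^2+o(1)\|s_l\|^4 .
$$

Summing over $l$, we find $\sum_l\mathbb E|Q_l^1(f)|^4\le2\mu\,\mathbb E\|\theta\|^4+o(\mu)\le C\mu$. Since $r\epsilon\le1$, Bernstein's concentration inequality shows that, for small $\kappa_0$,

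$$
\mathbb P\big\{\big|\|Q^1(f)\|^2-\mathbb E\|Q^1(f)\|^2\big|>\epsilon\big\}\le2e^{-c\epsilon^2/\mu}\le2n^{-2}.
$$

A trigonometric polynomial $R$ of degree below $n$ satisfies

$$
\|R'\|_\infty\le2\pi n\|R\|_\infty. \tag{18}
$$

Its supremum norm is therefore at most twice its maximum modulus on $8n$ equally spaced points. A union bound, (14) and (16) now give

$$
\sup_f\big|\|Q^0(f)\|^2-\Psi(f)\big|\le C\epsilon. \tag{19}
$$

*Step 4: Zero slopes.* Whenever $w_lV_l=s_l$ for all $l$, the derivative of $\|Q\|^2$ at $f_k$ is $4\pi n\eta_k$, where

$$
\eta_k=\operatorname{Re}\sum_lj\bar b_{k,l}\,w_lT_la_l(f_k).
$$

Let $\eta\in\mathbb R^r$ be this vector for $Q^0$. By (13), we may apply (11) to the entries of $V_l^\dagger T_lV_l1_{\{\sigma_l>\delta\}}$. Since $\mathbb E[U^\dagger TU]=I/2$, we get $\eta_k=\operatorname{Re}(j/2)+o_P(1)=o_P(1)$.

Put $P_l=I-V_lV_l^\dagger$, and define

$$
z_{k,l}=j\bar b_{k,l}P_lT_la_l(f_k),\qquad J_{kk'}=\operatorname{Re}\sum_lz_{k',l}^*z_{k,l}.
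$$

For $P=I-UU^\dagger$, phase symmetry shows that $\mathbb E[U^*TPTU]$ is diagonal. Since $PU=0$, we may replace $T$ by $T-I/2$, so each diagonal entry is $\operatorname{Tr}P/12$. Thus (11) gives $J=\frac{m-r}{12}I+o_P(1)$.

Set $\lambda=-J^{-1}\eta$ and

$$
w_l=s_lV_l^\dagger+\sum_k\lambda_kz_{k,l}^* .
$$

Then $w_lV_l=s_l$, and the new slope vector is $\eta+J\lambda=0$. Moreover, $\sup_f\|Q-Q^0\|^2\le m\lambda^TJ\lambda=o_P(1)$. Hence (19) also holds for $Q$.

*Step 5: Strict inequality.* From $F_n(x)=\frac1n\sum_{|t|<n}(1-|t|/n)e(tx)$, we see that $F_n''(x)\le-cn^2$ for $|x|\le1/(4n)$. From $F_n(x)=\sin^2(\pi nx)/(n\sin\pi x)^2$, we see that $F_n\le0.9$ outside that arc for large $n$, and that $F_n''=O(1)$ at any fixed distance from the integers.

On the arc $|f-f_k|\le1/(4n)$, two applications of (18) give

$$
n^{-2}\frac{d^2}{df^2}\|Q(f)\|^2\le-c(1-\beta)+C\epsilon+o(1).
$$

Outside these $r$ arcs, (17) gives

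$$
\|Q(f)\|^2\le1-(1-\beta)/10+C\epsilon+o(1).
$$

Now $1-\beta\ge1/(6m)$ and $\epsilon=\epsilon_0/m$. For small $\epsilon_0$, the first bound is negative and the second is below one. At each $f_k$, the function $\|Q\|^2$ has value one and slope zero. It is therefore below one everywhere else, and Proposition 1 completes the proof. ∎

### E. Proof of Theorem 2

Enlarge the patterns to size $m=2r-1$, and let $p$ be the failure probability. Each $V_l$ has rank $r$ almost surely, since its $r\times r$ minors are nonzero trigonometric polynomials in $\mathbf f$.

For $q=0,\dots,r-1$, replacing each $\omega_k$ by $e(kq/r)\omega_k$ preserves the law of the signal. With probability at least $1-rp$, all $r$ versions are recovered. On this event, let $\rho\downarrow0$ in (4) and average over $q$. The off-diagonal terms cancel, leaving

$$
\sum_{k,l}|b_{k,l}|^2/\xi_{k,l}\le1, \tag{20}
$$

where $\xi_{k,l}$ is the squared distance from column $k$ of $V_l$ to the span of the others.

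Fix the other frequencies. Then $\xi=\xi_{k,l}$ is a trigonometric polynomial in $f_k$ with mean $m-r+1=r$ and fewer than $m^2$ nonconstant terms. It vanishes at each of the other frequencies. The moduli of its nonconstant coefficients therefore sum to at least $r$, so $\operatorname{Var}\xi\ge r^2/m^2$. Since $\xi\le m$,

$$
\frac1\xi=\frac2r-\frac\xi{r^2}+\frac{(\xi-r)^2}{r^2\xi}\ \ge\ g(\xi):=\frac2r-\frac\xi{r^2}+\frac{(\xi-r)^2}{r^2m}.
$$

We have $\mathbb Eg(\xi)\ge1/r+1/m^3$. By convexity, $g\le3/r$ on $[0,m]$.

Thus $S=\sum_{k,l}|b_{k,l}|^2g(\xi_{k,l})$ satisfies $S\le3$ and $\mathbb ES\ge1+r/m^3$. By (20), $\mathbb ES\le1+2rp$. Hence $p\ge1/(2m^3)\ge1/(16r^3)$. ∎

### F. Proof of Theorem 3

We use the Fejér product from the proof of Kronecker's theorem by Bohr and Jessen [17].

**Lemma 1.** *Let $K\ge2$ be an integer, and let $t_1,\dots,t_N$ be independent and uniform on $\{0,\dots,n-1\}$. With probability at least $1-(2K+1)^N/n$, the following holds. For all phases $\zeta_1,\dots,\zeta_N$, there is a probability density $R$ on $[0,1)$ with $\int e(t_if)R(f)\,df=(1-1/K)\zeta_i$ for every $i$.*

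*Proof.* By a union bound, with the stated probability there is no integer relation $\sum_i\nu_it_i=0$ with $0<\|\nu\|_\infty\le K$. Take

$$
R(f)=\prod_i\sum_{|\nu|<K}\Big(1-\frac{|\nu|}K\Big)\zeta_i^{-\nu}e(\nu t_if).
$$

Each factor is nonnegative. On expanding the product, only one term survives in $\int R$ and in each $\int e(t_if)R$, and it has the required value. ∎

Since $L=O(\log n)$, treating all $mL$ sample times as independent costs $o(1)$ in probability. Put $\kappa(m)=1/(2m\log(2K+1))$, with $K=K(m)$ chosen below. Then Lemma 1 applies with probability tending to one. Given a certificate, choose the $\zeta_i$ to cancel the phases of the entries of all the $w_l$. Jensen's inequality gives

$$
1\ge\int\|Q\|^2R\ge(1-1/K)^2\sum_l\|w_l\|_1^2. \tag{21}
$$

By (3), $\|w_l\|_1\ge|b_{1,l}|$. Choose a phase $\omega_l$ with $|b_{1,l}+\omega_lb_{2,l}|\ge|b_{1,l}|$. Let $\mathcal E_l$ be the event that

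$$
|e(tf_1)+\omega_le(tf_2)|\le1/2\qquad\text{for all }t\in\Omega_l .
$$

On $\mathcal E_l$, (3) gives $\|w_l\|_1\ge2|b_{1,l}|$. The displayed condition places $t(f_2-f_1)$ in an arc of length at least $1/(2\pi)$. By equidistribution, $\mathbb P(\mathcal E_l)\ge7^{-m}$ for large $n$, uniformly in $l$. The events are independent and $\mu\to0$, so

$$
\sum_l\|w_l\|_1^2\ge1+3\sum_l|b_{1,l}|^21_{\mathcal E_l}\ge1+3\cdot7^{-m}-o_P(1).
$$

This contradicts (21) once $(1-1/K)^2(1+2\cdot7^{-m})>1$. ∎

### G. Proof of Theorem 4

Let $t_1,\dots,t_m$ be the shared times, and suppose a certificate exists. Write

$$
b_1^*Q(f)=\sum_ip_i\,e(t_i(f-f_1)).
$$

This polynomial is bounded by one in modulus. Put $x_i=[e(t_i(f_k-f_1))]_{k=2}^r$ and $z=[b_1^*b_k]_{k=2}^r$. Then $\sum_ip_i=1$ and $\sum_ip_ix_i=z$.

Lemma 1, with $K\to\infty$ slowly, gives $\sum_i|p_i|\le1+o(1)$ outside an event of probability $o(1)$. Together with $\sum_ip_i=1$, this implies $p_i=|p_i|+o(1)$. So $z$ is within $o(1)$ of the convex hull of $x_1,\dots,x_m$.

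The $x_i$ converge jointly in law to independent uniform points $\tilde x_i$ on the product of $r-1$ unit circles in $\mathbb R^{2r-2}$. Pass to a subsequence that attains the limit superior and along which the deterministic vector $z$ converges to some $z_\infty$. By the portmanteau theorem, the left side of (7) is at most

$$
\mathbb P\{z_\infty\in\operatorname{conv}(\tilde x_1,\dots,\tilde x_m)\}.
$$

Wagner and Welzl [18], extending Wendel [19], proved the following. For $m$ i.i.d. points with an absolutely continuous law in $\mathbb R^d$, the probability that their convex hull contains a given point is at most $2^{1-m}\sum_{i=d}^{m-1}\binom{m-1}{i}$.

Our law gives every affine hyperplane measure zero. So almost surely $z_\infty$ lies either outside the hull or in its interior. Adding Gaussian noise to the points and letting its variance tend to zero therefore extends the bound to our law. Taking $d=2r-2$ proves (7). The last two claims follow by evaluating the binomial tail. ∎
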